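# Sharp Consistency and the Asymptotic Distribution of the MAMSE-Weighted Likelihood Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum averaged mean squared error (MAMSE) weights let a likelihood use samples from related populations without modeling them. Plante (2009a) studied the strong consistency of the resulting estimate for continuous data and left its rate of convergence and limit law open. We prove strong consistency with no continuity in the observations and, for polynomially growing samples, with only fractional moments on the auxiliary populations. The exponents are sharp. We then show that the estimate is root-$n$ consistent and has the same law of the iterated logarithm as the maximum likelihood estimate. Its limit law is found for arbitrary relative sample sizes, and is not normal whenever the weighting reduces the asymptotic variance. The nonparametric bootstrap can be inconsistent, while subsampling is valid.

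MSC: primary 62F12, 62G20; secondary 60F15, 62F40.

Keywords: Weighted Likelihood, MAMSE Weights, Strong Consistency, Law of the Iterated Logarithm, Non-Normal Limit, Bootstrap.

## 1 Introduction

The weighted likelihood of Hu & Zidek (2002) supplements the sample from a target population with discounted samples from other populations. Its behavior depends on how the discounts are chosen. Hu (1997) treats nonrandom weights. Wang et al. (2004) and Wang & Zidek (2005) obtain normal limits for adaptive weights that concentrate quickly on the target sample.

The MAMSE weights of Plante (2008) need not concentrate in this way. For continuous populations, Plante (2009a) shows that the MAMSE-weighted empirical distribution function (EDF) converges uniformly, by an argument that gives the rate $n^{-1/3}$. He deduces a strong law for integrable functions with finitely many discontinuities and, as his main result, the strong consistency of the maximum weighted likelihood estimate (MWLE). Censored data are treated in Plante (2009b). The first of these two papers lists as open the rate of convergence, the asymptotic distribution, the discrete case and the validity of the bootstrap. To our knowledge, these questions have remained open.

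The closest distributional result that we know is Theorem 2.2 of de Chaisemartin & D'Haultfœuille (2020). They combine two scalar estimates by minimizing an estimated mean squared error, and find a weight that is either of order $1/n$ or random in the limit. Our results for two populations are functional analogues of theirs. Other ways of combining estimates are studied by Green & Strawderman (1991), Charkhi et al. (2016), Blanchard et al. (2024) and Tang et al. (2026). The MAMSE weights raise an additional difficulty: the target may be a mixture of the other populations in many ways, with sample sizes of different orders.

In this paper, we strengthen the consistency theorem and address the four open questions. Section 2 sets the notation. Section 3 gives rates for the weights and the weighted EDF, and a strong law with sharp moment conditions. Section 4 proves the consistency of the MWLE and finds its exact almost sure rate. It also shows that the original consistency theorem needs a moment condition missing from its statement. Section 5 derives the limit law, and Section 6 considers resampling.

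## 2 The MAMSE-Weighted Likelihood

Let $X_{ij}$, for $i=1,\dots,m$ and $j\ge1$, be independent real random variables with $X_{ij}\sim F_i$, where $m\ge2$. Population 1 is the target. At stage $k$, we observe the first $n_i=n_{ik}\ge 1$ variables of population $i$, whose EDF is $\hat F_i$. The sizes are nondecreasing in $k$, and $n=n_1\to\infty$. Limits are taken as $k\to\infty$, and the index $k$ is usually suppressed.

We identify a finite signed measure $H$ with the function $H(x)=H((-\infty,x])$ and write $Hg=\int g\,dH$. The norms of $L^2(F_1)$ and $L^2(\hat F_1)$ are $\|\cdot\|$ and $\|\cdot\|_k$, with inner products written accordingly, and $\|\cdot\|_\infty$ is the supremum norm. Intervals may be unbounded or reduced to a point. The letter $C$ denotes nonrandom constants that do not depend on $k$.

Put $\hat v_i=\int\hat F_i(1-\hat F_i)\,d\hat F_1$. It converges almost surely to $v_i=\int F_i(1-F_i)\,dF_1$. The MAMSE weights $\mu=(\mu_1,\dots,\mu_m)$ minimize

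$$P_k(\lambda)=\Big\|\sum_{i=1}^m\lambda_i\hat F_i-\hat F_1\Big\|_k^2+\sum_{i=1}^m\frac{\lambda_i^2\hat v_i}{n_i}$$

over probability vectors $\lambda$. This is the criterion in Equation (2) of Plante (2009a), and as in that paper no sample is discarded beforehand. The weighted EDF is $\hat G=\sum_i\mu_i\hat F_i$. For a model $f(x|\theta)$, the MWLE $\hat\theta$ maximizes $\ell(\theta)=\hat G\log f(\cdot|\theta)$. Ties between optimizers are resolved by a measurable function of the EDFs.

The following assumption is in force throughout.

**Assumption 1.** $F_1$ is not a point mass. If $c$ is an atom of $F_1$ and $F_1([x,c))=0$, then $F_i([x,c))=0$ for all $i$.

This holds for arbitrary $F_2,\dots,F_m$ when $F_1$ is continuous. It also holds for nondegenerate discrete populations with the same set of possible values. Some such condition is needed: if $F_1$ is uniform on $\{0,1\}$, the criterion cannot distinguish it from the uniform law on $\{0,1/2\}$.

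A sample of bounded size is eventually constant. We condition on such samples and replace each corresponding $F_i$ by its final EDF, so that $\hat F_i=F_i$ for large $k$. Assumption 1 is almost surely preserved. All definitions and statements below are understood after this replacement.

Let $\mathcal L$ be the set of probability vectors $\lambda$ with $\sum_i\lambda_iF_i=F_1$, and let

$$J=\{j:\lambda_j>0\text{ for some }\lambda\in\mathcal L\}.$$

Then $1\in J$ and, as measures,

$$F_j\le CF_1\qquad(j\in J).\tag{1}$$

Finally, $\mathcal E$ is the linear span of the differences $F_i-F_1$, and $\mathcal C\subset\mathcal E$ is the closed cone of their nonnegative combinations.

## 3 Asymptotic Properties of the Weighted EDF

The proofs for this section are in the Appendix. The first lemma shows that $\hat G$ shrinks $\hat F_1$ towards a fitted mixture of the other samples.

**Lemma 3.1.** *For probability vectors $\nu=(\nu_2,\dots,\nu_m)$, let*

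$$q_k(\nu)=n\Big\|\sum_{i\ge2}\nu_i\hat F_i-\hat F_1\Big\|_k^2+\sum_{i\ge2}\frac n{n_i}\hat v_i\nu_i^2,\qquad Q_k=\min_\nu q_k(\nu).$$

*If $\hat v_1>0$, then $\mu=(1-s,s\nu)$, where $\nu$ minimizes $q_k$ and $s=\hat v_1/(\hat v_1+Q_k)$. In all cases, $P_k(\mu)\le1/(4n)$.*

**Lemma 3.2.** *Let $H\ll F_1+\dots+F_m$ be a finite signed measure of total mass zero. Suppose that $H(A)\ge0$ for every $F_1$-null interval $A$. If $\|H\|=0$, then $H=0$.*

**Lemma 3.3.** *Let $d_k$ be the Euclidean distance from $\mu$ to $\mathcal L$, and let*

$$T_k=1+\sum_{j\in J}\sqrt{n\wedge n_j}\,\|\hat F_j-F_j\|_\infty .$$

*Almost surely, for all large $k$, we have $d_k\le CT_k/\sqrt n$, and $\mu_j\le C\sqrt{(n\wedge n_j)/n}$ for every $j\in J$ such that $F_j$ is not a point mass. If $J=\{1\}$, then almost surely*

$$n(1-\mu_1)\to \frac{v_1}{\min_\nu\|\sum_{i\ge2}\nu_iF_i-F_1\|^2}\in(0,\infty).$$

For $i\notin J$ we have $\mu_i\le d_k$. The weight of sample $i$ is therefore eventually bounded by a variable independent of that sample. This is what leads to exact moment conditions.

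Put $a_n=\{n^{-1}\log\log(n\vee16)\}^{1/2}$. Let $\mathcal G$ be the space of measurable functions with $|g|_{\mathcal G}=(F_1g^2)^{1/2}+\sum_iF_i|g|<\infty$.

**Theorem 3.1.** *For any sample sizes and any $g\in\mathcal G$, both $\|\hat G-F_1\|_\infty$ and $(\hat G-F_1)g$ are $O_P(n^{-1/2})$. Moreover, almost surely,*

$$\|\hat G-\hat F_1\|_\infty=o(a_n)\qquad\text{and}\qquad(\hat G-\hat F_1)g=o(a_n).$$

Thus $\hat G$ inherits the Chung–Smirnov law with its constant: if $F_1$ is continuous and $n=k$, then $\limsup\|\hat G-F_1\|_\infty/a_n=2^{-1/2}$ almost surely.

We say that the sizes *grow polynomially* if, for every $i$, the ratio $n_i/n^{\gamma_i}$ is bounded away from $0$ and $\infty$ for some $\gamma_i>0$. In that case, put

$$p_i=\frac{\gamma_i}{\gamma_i+\beta},\qquad\text{where }\beta=\begin{cases}1&\text{if }J=\{1\},\\ 1/2&\text{otherwise.}\end{cases}\tag{2}$$

For all other sizes, put $p_i=1$. A measurable function $g$ is *admissible* if $F_1|g|<\infty$ and $F_i|g|^{p_i}<\infty$ for every $i\notin J$.

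**Theorem 3.2.** *If $g$ is admissible, then $\hat Gg\to F_1g$ almost surely.*

For comparable sample sizes, a moment of order $2/3$ is enough, and order $1/2$ is enough when $J=\{1\}$. In particular, auxiliary Cauchy samples do not spoil the consistency of the weighted mean. Neither exponent in (2) can be lowered.

**Theorem 3.3.** *Let $F_1$ be continuous, $F_m\ne F_1$, $n_1=k$ and $n_m=\lceil k^\gamma\rceil$ with $\gamma>0$. Suppose that either (a) $m=2$, or (b) $m=3$, $F_2=F_1$ and $n_2=k$. If $g\ge0$ and $F_mg^{p_m}=\infty$, then $\limsup\hat Gg=\infty$ almost surely.*

## 4 Consistency and Rate of the MWLE

### 4.1 Assumptions

The first three assumptions are of the type introduced by Wald (1949).

**Assumption 2.** $\Theta\subset\mathbb R^d$ is closed, and the $f(\cdot|\theta)$ are real-valued probability densities with respect to a $\sigma$-finite measure. Exactly one value $\theta_0$ gives the distribution $F_1$, and $f(X_{i1}|\theta_0)>0$ almost surely for every $i$.

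**Assumption 3.** For each $x$, the map $\theta\mapsto f(x|\theta)$ is upper semicontinuous and tends to $0$ as $|\theta|\to\infty$. We put $f(x|\infty)=0$.

**Assumption 4.** Every point other than $\theta_0$ of the compact space $\Theta\cup\{\infty\}$ has a decreasing base of neighborhoods $\mathcal U$ for which

$$g_{\mathcal U}(x)=\log\sup_{\theta\in\mathcal U}\frac{f(x|\theta)}{f(x|\theta_0)}$$

is measurable and has an admissible positive part.

Smoothness is needed only for rates and limit laws.

**Assumption 5.** On a ball in $\Theta$ centered at $\theta_0$, the function $\log f(x|\theta)$ is twice continuously differentiable in $\theta$, for almost every $x$ under each $F_i$. The supremum of the norm of its Hessian over that ball is admissible. The score $\psi$ at $\theta_0$ has coordinates in $\mathcal G$ and satisfies $F_1\psi=0$. The matrix $I=F_1\psi\psi^{\mathsf T}=-F_1\nabla^2\log f(\cdot|\theta_0)$ is nonsingular.

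### 4.2 Main Results

**Theorem 4.1.** *Under Assumptions 1–4, for every closed $\mathcal T\subset\Theta$ with $\theta_0\notin\mathcal T$,*

$$\limsup_{k\to\infty}\,\sup_{\theta\in\mathcal T}\{\ell(\theta)-\ell(\theta_0)\}<0\quad\text{almost surely}.$$

*Hence any estimates $\theta_k$ satisfying $\ell(\theta_k)\ge\ell(\theta_0)-o(1)$ almost surely are strongly consistent. In particular, so is the MWLE.*

*Proof of Theorem 4.1.* We use Wald's covering argument. Fix $\theta\in\mathcal T\cup\{\infty\}$. As $\mathcal U$ shrinks to $\theta$ and $M\uparrow\infty$, the admissible functions $g_{\mathcal U}\vee(-M)$ decrease to $\log\{f(\cdot|\theta)/f(\cdot|\theta_0)\}$. By Jensen's inequality and Assumption 2, the $F_1$-integral of this limit lies in $[-\infty,0)$. By monotone convergence, one of these functions has a negative integral.

Finitely many of the neighborhoods so chosen cover $\mathcal T\cup\{\infty\}$. Let $g_1,\dots,g_L$ be the corresponding functions. By Theorem 3.2, almost surely,

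$$\sup_{\theta\in\mathcal T}\{\ell(\theta)-\ell(\theta_0)\}\le\max_l\hat Gg_l\to\max_lF_1g_l<0.$$

For the second claim, take $\mathcal T=\{\theta\in\Theta:|\theta-\theta_0|\ge1/r\}$ for $r=1,2,\dots$. □

**Theorem 4.2.** *Under Assumptions 1–5, let $\tilde\theta$ be the maximum likelihood estimate (MLE) from sample 1. Almost surely,*

$$\hat\theta-\theta_0=\{I^{-1}+o(1)\}\hat G\psi\qquad\text{and}\qquad\hat\theta-\tilde\theta=o(a_n).\tag{3}$$

*Moreover, $\hat\theta-\theta_0=O_P(n^{-1/2})$, and $\hat\theta-\tilde\theta=o_P(n^{-1/2})$ if $J=\{1\}$. If $n=k$, then for each $c\in\mathbb R^d$,*

$$\limsup_{k\to\infty}\frac{c^{\mathsf T}(\hat\theta-\theta_0)}{a_n}=(2c^{\mathsf T}I^{-1}c)^{1/2}\quad\text{almost surely}.$$

*Proof of Theorem 4.2.* By Theorem 4.1, for large $k$,

$$0=\nabla\ell(\hat\theta)=\hat G\psi+\Big[\int_0^1\nabla^2\ell\{\theta_0+t(\hat\theta-\theta_0)\}\,dt\Big](\hat\theta-\theta_0).$$

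Theorem 3.2 gives $\nabla^2\ell(\theta_0)\to-I$. It also applies to

$$\sup_{|\theta-\theta_0|\le\rho}|\nabla^2\log f(\cdot|\theta)-\nabla^2\log f(\cdot|\theta_0)|,$$

whose $F_1$-integral tends to zero with $\rho$. The matrix in brackets therefore tends to $-I$, which proves the expansion in (3).

The same arguments, with the ordinary strong law, give $\tilde\theta-\theta_0=\{I^{-1}+o(1)\}\hat F_1\psi$. If $J=\{1\}$, Lemma 3.3 gives $(\hat G-\hat F_1)\psi=O(1/n)$. The remaining claims follow from Theorem 3.1, together with the central limit theorem and the Hartman–Wintner law of the iterated logarithm for $\hat F_1\psi$. □

### 4.3 Sharpness

**Corollary 4.1.** *Let $f(x|\theta)=\theta x^{\theta-1}$ on $(0,1)$, with $\Theta=[1/2,2]$ and $\theta_0=1$. In either design of Theorem 3.3, with $F_m$ concentrated on $(0,1)$, the MWLE is strongly consistent if and only if $\int|\log x|^{p_m}dF_m(x)<\infty$. This condition is equivalent to Assumption 4.*

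*Proof of Corollary 4.1.* Let $g(x)=-\log x$. Then $\ell(\theta)=\log\theta-(\theta-1)\hat Gg$, so $\hat\theta$ is the point of $\Theta$ nearest to $1/\hat Gg$. It converges to 1 exactly when $\hat Gg\to1$, and Theorems 3.2 and 3.3 apply. For the last claim, note that $g_{\mathcal U}\le g/2+\log2$ always, and $g_{\mathcal U}\ge g/2-\log2$ when $1/2\in\mathcal U$. □

In this model, take $m=2$, $n_1=n_2=k$ and $F_2(x)=(1-\log x)^{-1/2}$. Assumptions 1–9 of Plante (2009a) hold, since $\log f(x|\theta_0)=0$, yet the MWLE is not strongly consistent. The proof in that paper applies its strong law to Wald's envelope functions, which are assumed integrable only under $F_1$. Once their integrability under every $F_i$ is added, that result becomes a special case of Theorem 4.1.

## 5 Asymptotic Distribution of the Weights and the MWLE

**Assumption 6.** Every $n_i$ tends to infinity, no $F_i$ is a point mass, and every $F_1$-null interval is $F_i$-null for all $i$.

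The conditions on the distributions hold, for instance, when all populations are continuous and their supports lie in that of $F_1$. The sample sizes enter the limit only through the sets

$$K_k=\big\{(\nu_i\sqrt{n/n_i})_{i\ge2}:(0,\nu)\in\mathcal L\big\}.$$

We write $K_k\to K$ if every point of $K$ is the limit of a sequence $t_k\in K_k$, and every cluster point of any sequence $t_k\in K_k$ belongs to $K$. The limit is closed and convex, and may be empty. Every subsequence has a further subsequence converging in this sense (Rockafellar & Wets, 1998, Theorem 4.18), so the next theorem describes all possible limits. If $n/n_i\to r_i<\infty$ for all $i$, then $K=\{(\nu_i\sqrt{r_i})_{i\ge2}:(0,\nu)\in\mathcal L\}$.

Let $B_1,\dots,B_m$ be independent Brownian bridges. That is, $B_i$ is a centered Gaussian process on $L^2(F_i)$ with $\operatorname{cov}(B_ig,B_ig')=\operatorname{cov}_{F_i}(g,g')$, and $B_i(x)=B_i1_{(-\infty,x]}$ is a continuous function of $F_i(x)$. If $K\ne\emptyset$, let

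$$Q=\min_{u\in\mathcal C,\ t\in K}\Big\{\Big\|u+\sum_{i\ge2}t_iB_i-B_1\Big\|^2+\sum_{i\ge2}v_it_i^2\Big\}.\tag{4}$$

The minimizer $(u^*,t^*)$ is unique, as shown in the Appendix. Define

$$Z=u^*+\sum_{i\ge2}t_i^*B_i-B_1,\qquad W=B_1+\frac{v_1}{v_1+Q}\,Z.$$

Since $t_i^*=0$ for $i\notin J$, (1) shows that $Wg$ is defined for all $g\in\mathcal G$. If $K=\emptyset$, put $Q=\infty$ and $W=B_1$.

**Theorem 5.1.** *Suppose that Assumption 6 holds and $K_k\to K$. Then, jointly,*

$$1-\mu_1\Rightarrow\frac{v_1}{v_1+Q},\qquad\sqrt n(\hat G-F_1)\Rightarrow W\ \text{ in }\ell^\infty(\mathbb R),\qquad\sqrt n(\hat G-F_1)g\Rightarrow Wg$$

*for any finite collection of $g\in\mathcal G$. If Assumptions 2–5 also hold, then*

$$\sqrt n(\hat\theta-\theta_0)\Rightarrow I^{-1}W\psi.$$

For $g\in\mathcal G$, let $\sigma_g^2=\operatorname{var}_{F_1}(g)$, and let $e_g$ be the signed measure $(g-F_1g)\,dF_1$. Let $\Pi$ denote projection on $\mathcal C$ for the norm $\|\cdot\|$.

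**Theorem 5.2.** *Suppose that Assumption 6 holds and $K_k\to K$.*

*(a) If the support of $F_1$ has more than $m$ points, then $W$ is Gaussian if and only if $K=\emptyset$. With $\inf\emptyset=\infty$, this condition reads*

$$\inf_{(0,\nu)\in\mathcal L}\ \sum_{i\ge2}\frac n{n_i}\nu_i^2\to\infty.$$

*(b) If $Wg$ is normal, its variance is at least $\sigma_g^2$.*

*(c) If $K$ is nonempty and bounded and $(\Pi e_g)g\ne\sigma_g^2$, then $Wg$ is not normal.*

Taking $g=c^{\mathsf T}I^{-1}\psi$ in (b) shows that no linear function of the MWLE is asymptotically normal with a smaller variance than the same function of the MLE. If all populations coincide and the ratios $n/n_i$ have finite limits, then $\mathcal C=\{0\}$ and (c) applies whenever $\sigma_g>0$.

For example, let $m=2$, $F_2=F_1$ and $n/n_2\to r<\infty$. Then $K=\{\sqrt r\}$. The processes $U=(\sqrt rB_1+B_2)/\sqrt{1+r}$ and $V=(B_1-\sqrt rB_2)/\sqrt{1+r}$ are independent bridges, and substitution gives

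$$W=\frac1{\sqrt{1+r}}\Big\{\sqrt r\,U+\frac{\|V\|^2}{v_1+\|V\|^2}\,V\Big\}.\tag{5}$$

When $\sigma_g>0$, the variable $Wg$ is centered and non-normal, with variance strictly between $r\sigma_g^2/(1+r)$ and $\sigma_g^2$.

## 6 Bootstrap and Subsampling

The bootstrap is known to fail for Stein-type estimates at their points of superefficiency (Beran, 1997). The same happens here.

**Theorem 6.1.** *In the setting of (5), let $g\in\mathcal G$ with $\sigma_g>0$. Compute $\hat G^*$, including its weights, from resamples of sizes $n_1$ and $n_2$ drawn with replacement from the two samples. The conditional law of $Y^*=\sqrt n(\hat G^*-\hat G)g$ does not converge weakly in probability to any fixed law.*

*Proof of Theorem 6.1.* For a Donsker class, the bootstrap empirical process converges conditionally, in probability, to the same bridge as the empirical process (Giné & Zinn, 1990). Apply this to the half-lines together with $g$. The processes $\sqrt{n_i}(\hat F_i-F_1)$ and $\sqrt{n_i}(\hat F_i^*-F_1)$ then converge jointly to $B_i$ and $B_i+B_i'$, where primes denote independent copies.

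The pathwise argument proving Theorem 5.1 applies to both sets of processes. Hence $Y^*$ and $\sqrt{n/(1+r)}\,(\hat F_1-\hat F_2)g$ converge jointly to $Y$ and $Vg$, where

$$\sqrt{1+r}\,Y=\sqrt r\,U'g+V'g+\eta(V)-\eta(V+V'),\qquad\eta(V)=\frac{v_1Vg}{v_1+\|V\|^2}.$$

A fixed conditional limit would make $Y$ independent of $Vg$. However, $V$ and $V'$ are exchangeable and $V+V'$ has the law of $\sqrt2\,V$, so

$$\sqrt{1+r}\,\mathrm E(Y\,Vg)=\mathrm E\Big[(Vg)^2\Big\{\frac{v_1}{v_1+\|V\|^2}-\frac{v_1}{v_1+2\|V\|^2}\Big\}\Big]>0.\qquad\square$$

With $g(x)=x$, this covers the normal-mean simulation of Plante (2009a) at $\Delta=0$. It does not quantify the coverage error, which appears small in that simulation. The subsampling argument of Politis & Romano (1994) gives a consistent alternative.

**Corollary 6.1.** *Suppose that Assumptions 2–6 hold with all $p_i$ replaced by 1, and that $n/n_i\to r_i<\infty$ for all $i$. Let $\hat\theta^\circ$ be the MWLE from subsamples drawn without replacement, with nondecreasing sizes $b_i\to\infty$ such that $b_i/n_i\to0$ and $b_1/b_i\to r_i$. The conditional law of $\sqrt{b_1}(\hat\theta^\circ-\hat\theta)$ converges weakly in probability to that of $I^{-1}W\psi$.*

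*Proof of Corollary 6.1.* Since $\sqrt{b_1}(\hat\theta-\theta_0)=o_P(1)$, we may center at $\theta_0$. For a bounded Lipschitz function $\varphi$, the conditional mean of $\varphi\{\sqrt{b_1}(\hat\theta^\circ-\theta_0)\}$ has expectation tending to $\mathrm E\varphi(I^{-1}W\psi)$, by Theorem 5.1. This conditional mean is an average, over permutations within the samples, of means of $\min_i\lfloor n_i/b_i\rfloor$ independent bounded terms. Its variance therefore tends to zero. □

## 7 Conclusion

The MAMSE-weighted likelihood estimate is strongly consistent under fractional moment conditions whose exponents cannot be improved. Its almost sure rate is exactly that of the MLE. Its limit law differs from that of the MLE only when the target is a mixture of sufficiently well sampled auxiliary populations, and any reduction in variance then comes with a non-normal limit.

All these results concern fixed populations. We do not claim uniformity over auxiliary distributions that approach the target as the samples grow.

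## A Proofs

We use three published results. In the first two, $\hat F$ is the EDF of the first $N$ terms of an independent sequence with law $F$.

* **Massart (1990).** $P(\sqrt N\|\hat F-F\|_\infty>t)\le2\exp(-2t^2)$ for all $t>0$.
* **Finkelstein (1971).** Almost surely, the sequence $(\hat F-F)/a_N$ is relatively compact for $\|\cdot\|_\infty$, and each limit point is a signed measure $\phi\,dF$ with $F\phi=0$ and $F\phi^2\le2$. The case of general $F$ follows from the uniform case by the quantile transformation.
* **Hoffman (1952).** The distance from a point to the nonempty solution set of a fixed finite system of linear inequalities is at most a constant times the largest violation at that point.

Write $D(\lambda)=\sum_i\lambda_iF_i-F_1$. Since $\mathcal E$ is finite dimensional, Hoffman's bound gives, for probability vectors $\lambda$,

$$\operatorname{dist}(\lambda,\mathcal L)\le C\|D(\lambda)\|_\infty.\tag{6}$$

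We also use two elementary facts.

**(F1)** If $\hat F_1\to F_1$ and $h_k\to h$ uniformly, and $h$ is a uniform limit of step functions, then $\hat F_1h_k\to F_1h$. Distribution functions, paths of the $B_i$, and their sums and products are such limits.

**(F2)** A dense subset of $L^2(F_1+\dots+F_m)$ is dense in $\mathcal G$. Indeed, bounded functions are dense in $\mathcal G$, and $|\cdot|_{\mathcal G}$ is at most a constant times that $L^2$ norm.

*Proof of Lemma 3.1.* We have $nP_k(1-s,s\nu)=s^2q_k(\nu)+(1-s)^2\hat v_1$. If $\hat v_1>0$, the minimum cannot occur at $s=0$. Minimizing in $\nu$ and then in $s$ gives the formula. The bound follows by taking $s=0$, as in Lemma 3.1 of Plante (2009a). □

*Proof of Lemma 3.2.* The set where $H\ne0$ is $F_1$-null. Suppose that $H(x)\ne0$, and count $\pm\infty$ as zeros of $H$. Let $A$ be the intersection of the intervals $(z,x]$ over all zeros $z<x$. Then $H(A)=H(x)$ by continuity of measure. The interval $A$ contains no zero, so it is $F_1$-null, and hence $H(x)>0$.

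By right continuity, there is a first zero $c\in(x,\infty]$. The interval $(x,c)$ is $F_1$-null, whereas $H((x,c])=-H(x)<0$. Thus $c$ is finite and is an atom of $F_1$. For each $y\in A$, the interval $[y,c)$ is $F_1$-null, and hence null for every $F_i$ by Assumption 1. This gives $H(A)=0$, a contradiction. □

*Proof of Lemma 3.3.* If $F_j$ is not a point mass, it gives positive mass to the interval $\{0<F_j<1\}$. For $j\in J$, (1) then gives $v_j>0$. The bound on $\mu_j$ follows from $\mu_j\le1$ and $\mu_j^2\hat v_j/n_j\le1/(4n)$. For a point mass, $\hat F_j=F_j$. Therefore, eventually,

$$\sum_{j\in J}\mu_j\|\hat F_j-F_j\|_\infty\le CT_k/\sqrt n.\tag{7}$$

Lemma 3.2 applies to every $u\in\mathcal C$. So $\|u\|$ is bounded away from zero on the compact set $\{u\in\mathcal C:\|u\|_\infty=1\}$. On this set $\|u\|_k\to\|u\|$ uniformly, by the strong law for the Gram matrix of a basis of $\mathcal E$. Eventually, then, $\|u\|_\infty\le C\|u\|_k$ on $\mathcal C$.

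Apply this and (6) to

$$D(\mu)=(\hat G-\hat F_1)+(\hat F_1-F_1)-\sum_i\mu_i(\hat F_i-F_i).$$

Lemma 3.1 and (7) yield

$$d_k\le CT_k/\sqrt n+Cd_k\sum_{i\notin J}\|\hat F_i-F_i\|_\infty.$$

The last sum tends to zero, so its term can be absorbed on the left.

Finally, $Q_k/n\to\min_\nu\|D(0,\nu)\|^2$ if all sizes diverge, but a bounded sample leaves a variance term in this limit. In general,

$$Q_k/n\to\min_\nu\Big\{\|D(0,\nu)\|^2+\sum_{i\ge2}\frac{v_i\nu_i^2}{\lim_k n_{ik}}\Big\}.\tag{8}$$

If $J=\{1\}$, this limit is positive by Lemma 3.2 and compactness, and Lemma 3.1 shows that $n(1-\mu_1)$ tends to $v_1$ divided by it. This is the stated limit when all sizes diverge. When some are bounded, the denominator in the statement is to be read as the right side of (8). In both cases the limit lies in $(0,\infty)$, which is all that is used elsewhere. □

In the next two proofs, $\lambda$ is the point of $\mathcal L$ nearest to $\mu$. We have

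$$\hat G-F_1=\sum_{j\in J}\mu_j(\hat F_j-F_j)+\sum_{j\in J}(\mu_j-\lambda_j)F_j+\sum_{i\notin J}\mu_i\hat F_i,\tag{9}$$

and the coefficients in the last two sums are at most $d_k$ in absolute value. Since $a_N$ decreases and $\sqrt Na_N$ is nondecreasing, $\sqrt{n\wedge n_j}\,a_{n_j}\le\sqrt n\,a_n$. Lemma 3.3 and Finkelstein's theorem thus give, almost surely for large $k$,

$$d_k\le Ca_n,\qquad\mu_ja_{n_j}\le Ca_n\quad(j\in J,\ F_j\text{ not a point mass}).\tag{10}$$

*Proof of Theorem 3.1.* Massart's inequality gives $T_k=O_P(1)$. The bounds in probability follow from (9) and Lemma 3.3, using (1) and Chebyshev's inequality for $(\hat F_j-F_j)g$.

Put $H_k=(\hat G-\hat F_1)/a_n$. By (9), (10) and Finkelstein's theorem, this sequence is almost surely relatively compact for $\|\cdot\|_\infty$. By (1), each limit point has the form

$$H=H'+\sum_{i\notin J}c_iF_i,\qquad H'\ll F_1,\quad c_i\ge0.$$

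It has total mass zero, because the convergence is uniform. Lemma 3.1 gives $\|H_k\|_k^2\le1/(4na_n^2)\to0$, so $\|H\|=0$ by (F1). Lemma 3.2 now gives $H=0$. Hence $\|H_k\|_\infty\to0$.

In particular, $H_kg'\to0$ for step functions $g'$. By (1), (9), (10), the Hartman–Wintner law and the strong law,

$$\limsup|H_k(g-g')|\le C|g-g'|_{\mathcal G}\quad\text{almost surely},$$

where $C$ does not depend on $g'$. By (F2), the right side tends to zero along a sequence of step functions. □

*Proof of Theorem 3.2.* Apply (9) to $g$. The first two sums tend to zero by (1), (10) and the strong law. It remains to show that $\mu_i\hat F_i|g|\to0$ for $i\notin J$. If $p_i=1$, this follows from $\mu_i\le d_k\to0$.

Otherwise, write $\gamma=\gamma_i$ and $p=p_i<1$. Let block $l$ consist of the stages with $2^l\le n<2^{l+1}$; empty blocks are ignored. Put $M_l=1$ if $J=\{1\}$, and otherwise let $M_l$ be the maximum of $T_k$ over block $l$. Then $M_l$ is independent of sample $i$. By Lemma 3.3, $\mu_i\le CM_l2^{-l\beta}$ throughout block $l$, for all large $l$.

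For an EDF, $N\|\hat F-F\|_\infty$ is a submartingale in $N$, with second moment at most $N$ by Massart's inequality. Each $n_j$ varies by a bounded factor within a block, so Doob's inequality gives $\mathrm EM_l\le C$.

Since $\gamma+\beta=\gamma/p$, in all late blocks we have $\mu_i\hat F_i|g|\le CY_l$, where

$$Y_l=M_l\,2^{-l\gamma/p}\sum_{j\le C2^{l\gamma}}|g(X_{ij})|.$$

The function $y\mapsto1\wedge y$ is subadditive and concave on $[0,\infty)$. Jensen's inequality, applied conditionally on sample $i$, gives

$$\sum_l\mathrm E(1\wedge Y_l)\le C\,\mathrm E\sum_l2^{l\gamma}\big\{1\wedge2^{-l\gamma/p}|g(X_{i1})|\big\}\le CF_i|g|^p<\infty.$$

For the second inequality, split the sum where $2^{l\gamma}$ passes $|g(X_{i1})|^p$ and add two geometric series, as in the Marcinkiewicz–Zygmund law. Hence $Y_l\to0$ almost surely. □

*Proof of Theorem 3.3.* Let $p=p_m$. By the Borel–Cantelli lemma, $\limsup_jg(X_{mj})/j^{1/p}=\infty$. At the first stage with $n_m\ge j$, we have $k^\beta n_m\le Cj^{1/p}$. Consequently,

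$$\limsup_kk^{-\beta}\hat F_mg=\infty\quad\text{almost surely}.\tag{11}$$

In case (a), $\beta=1$ and $k\mu_2$ has a positive limit by Lemma 3.3. Since $\hat Gg\ge\mu_2\hat F_2g$, the claim follows.

In case (b), $\beta=1/2$. Put $A_k=\hat F_2-\hat F_1$ and $h=F_3-F_1$, so that $\|h\|>0$ by Lemma 3.2. For large $k$, the coordinate $\nu_3$ in Lemma 3.1 is the projection on $[0,1]$ of

$$\frac{\hat v_2/k-\langle A_k,\hat F_3-\hat F_2\rangle_k}{\|\hat F_3-\hat F_2\|_k^2+\hat v_2/k+\hat v_3/n_3}.$$

Consider the events

$$E_k=\{\sqrt k\|A_k\|_\infty\le M,\ \sqrt k\langle A_k,h\rangle_k\le-1\},$$

which depend only on samples 1 and 2. By Donsker's theorem and (F1), $\sqrt k\langle A_k,h\rangle_k\Rightarrow\langle B_2-B_1,h\rangle$. This normal variable is nondegenerate, because the covariance operator of the bridge is injective when $F_1$ is continuous. For large $M$, therefore, $\liminf P(E_k)>0$.

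Almost surely, $\hat F_3-\hat F_2\to h$ uniformly. For large $k$, the event $E_k$ thus implies $\nu_3\ge1/(3\sqrt k)$ and $Q_k\le q_k(1,0)\le M^2+1/4$. Hence it implies $\mu_3\ge c/\sqrt k$ for a constant $c>0$.

Condition on sample 3, and choose a subsequence along which the expression in (11) diverges. By Fatou's lemma, $E_k$ occurs infinitely often along it with positive probability. So $P(\limsup\hat Gg=\infty)>0$. This event is invariant under finite permutations of the triples $(X_{1j},X_{2j},X_{3j})$, and the Hewitt–Savage law gives it probability one. □

Theorem 5.1 is proved by rescaling the constraint set, a method familiar from constrained M-estimation (Geyer, 1994). We need only the following simple case.

**Lemma A.1.** *Let $\Phi_k$ be quadratic polynomials on a finite-dimensional space whose coefficients converge to those of $\Phi$. Suppose that the quadratic part of $\Phi$ is positive definite. Let $y_k$ minimize $\Phi_k$ on a nonempty closed convex set $S_k$, where $S_k\to S$. If $S\ne\emptyset$, then $y_k$ converges to the unique minimizer of $\Phi$ on $S$. If $S=\emptyset$, then $\Phi_k(y_k)/(1+|y_k|)\to\infty$.*

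*Proof of Lemma A.1.* Eventually $\Phi_k(y)\ge c|y|^2-c'$ for all $y$, with $c>0$. If $S=\emptyset$, then $|y_k|\to\infty$ and the claim follows. Otherwise, approximating any $y\in S$ by points of $S_k$ gives $\limsup\Phi_k(y_k)\le\Phi(y)$. So $y_k$ is bounded, and its cluster points minimize $\Phi$ on $S$. Strict convexity gives uniqueness. □

*Proof of Theorem 5.1.* Under Assumption 6, Lemma 3.2 shows that $\|\cdot\|$ is a norm on the signed measures of mass zero that are dominated by $\sum_iF_i$, and in particular on $\mathcal E$. Also $v_i>0$ for all $i$, since the interval $\{0<F_i<1\}$ is not $F_i$-null. The objective $\Phi$ in (4) therefore has a positive definite quadratic part on $\mathcal E\times\mathbb R^{m-1}$, and its minimizer is unique.

Let $S_k$ be the image of the probability vectors $\nu$ under the map

$$u=\sqrt n\sum_{i\ge2}\nu_i(F_i-F_1),\qquad t_i=\nu_i\sqrt{n/n_i}.$$

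We first show that $S_k\to\mathcal C\times K$.

Suppose that the images of vectors $\nu_k$ converge to $(u,t)$ along a subsequence. Then $u\in\mathcal C$. By (6), some $\lambda\in\mathcal L$ lies within $O(n^{-1/2})$ of $(0,\nu_k)$. The vector $\nu_k'=(\lambda_2,\dots,\lambda_m)/(1-\lambda_1)$ satisfies $(0,\nu_k')\in\mathcal L$ and $|\nu_k'-\nu_k|=O(n^{-1/2})$. The corresponding coordinates $t_i$ differ by $O(n_i^{-1/2})\to0$, so $t\in K$.

Conversely, let $t\in K$ and $u=\sum_{i\ge2}c_i(F_i-F_1)$ with $c_i\ge0$. Choose $(0,\nu_k')\in\mathcal L$ whose points in $K_k$ tend to $t$. For large $k$,

$$\nu_k=\Big(1-n^{-1/2}\sum_ic_i\Big)\nu_k'+n^{-1/2}(c_2,\dots,c_m)$$

is a probability vector, and its image tends to $(u,t)$. This proves the convergence of $S_k$.

Now put $\mathbb G_i=\sqrt{n_i}(\hat F_i-F_i)$. In the new coordinates, $q_k$ equals

$$\Phi_k(u,t)=\Big\|u+\sum_{i\ge2}t_i\mathbb G_i-\mathbb G_1\Big\|_k^2+\sum_{i\ge2}\hat v_it_i^2.$$

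If $(u_k,t_k)$ is the image of the minimizer in Lemma 3.1, then

$$\sqrt n(\hat G-F_1)=\mathbb G_1+\frac{\hat v_1}{\hat v_1+\Phi_k(u_k,t_k)}\Big(u_k+\sum_{i\ge2}t_{ki}\mathbb G_i-\mathbb G_1\Big).\tag{12}$$

By Donsker's theorem, the $\mathbb G_i$ converge to the $B_i$, jointly with $\mathbb G_jg\Rightarrow B_jg$ for $j\in J$. Pass to an almost sure representation (van der Vaart & Wellner, 1996, Theorem 1.10.4). By (F1), the coefficients of $\Phi_k$ converge to those of $\Phi$. Lemma A.1 and (12) give the first two limits, whether or not $K$ is empty.

When (12) is applied to $g$, the terms with $i\notin J$ equal $\sqrt n\mu_i(\hat F_i-F_i)g$. They are $o_P(1)$ by Lemma 3.3 and the strong law. The other terms converge as before, since $u\mapsto ug$ is linear on $\mathcal E$. This gives the third limit, and (3) gives the limit of the MWLE. □

To prove Theorem 5.2, we study the moment generating function of $Wg$ at infinity. For $h\in L^2(F_1)$, let $g_h(y)=\int_{[y,\infty)}h\,dF_1$. This function is bounded. By Fubini's theorem, $Hg_h=\langle H,h\rangle$ for finite signed measures $H$, and $B_ig_h=\langle B_i,h\rangle$ almost surely.

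The functions $c+g_h$, with $c\in\mathbb R$, are dense in $\mathcal G$. Indeed, if $\phi\in L^2(\sum_iF_i)$ is orthogonal to all of them, then $H=\phi\,d(\sum_iF_i)$ has mass zero and $\|H\|=0$. Hence $\phi=0$, and (F2) applies.

**Lemma A.2.** *Under the conditions of Theorem 5.2, suppose that $K\ne\emptyset$ and $e_g\notin\mathcal C$. Let $K_\infty=\{t:K+t\subset K\}$ be the recession cone of $K$. Define $Q_\infty$ and $Z_\infty$ like $Q$ and $Z$, with $(B_1,K)$ replaced by $(e_g,K_\infty)$. Then $Q_\infty>0$, and*

$$\lim_{\tau\to\infty}\exp(-\tau^2\sigma_g^2/2)\,\mathrm E\exp(\tau Wg)=\mathrm E\exp(v_1Z_\infty g/Q_\infty)\in(0,\infty).\tag{13}$$

*Proof of Lemma A.2.* If $Q_\infty=0$, the minimizer has $t=0$ and $u=e_g$, which is excluded.

Changing the measure by the density $\exp(\tau B_1g-\tau^2\sigma_g^2/2)$ shifts the Gaussian process $B_1$ by $\tau e_g$. Let $u_\tau,t_\tau,Q_\tau,Z_\tau$ be computed from (4) with $B_1+\tau e_g$ in place of $B_1$. For all real $\tau$,

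$$\exp(-\tau^2\sigma_g^2/2)\,\mathrm E\exp(\tau Wg)=\mathrm E\exp(\xi_\tau),\qquad\xi_\tau=\frac{\tau v_1Z_\tau g}{v_1+Q_\tau}.\tag{14}$$

As $\tau\to\infty$, we have $K/\tau\to K_\infty$. Lemma A.1, applied to $(u_\tau,t_\tau)/\tau$, gives $Q_\tau/\tau^2\to Q_\infty$ and $Z_\tau g/\tau\to Z_\infty g$. So $\xi_\tau\to v_1Z_\infty g/Q_\infty$, and it remains to dominate $\exp(\xi_\tau)$ for $\tau>0$.

Put $\rho=1+\sqrt{Q_\tau}$ and $R=1+\sum_i\|B_i\|$. From (4), $\|Z_\tau\|\le\rho$ and $|t_\tau|\le C\rho$. Hence $\|\tau e_g-u_\tau\|\le CR\rho$. As $e_g$ is at positive distance from the cone $\mathcal C$,

$$\tau+\|u_\tau\|\le CR\rho.$$

Given $\epsilon>0$, write $g=c+g_h+\epsilon g'$ with $|g'|_{\mathcal G}\le1$, and put $R'=\sum_{j\in J}|B_jg'|$. Then $Z_\tau$ annihilates constants, $|Z_\tau g_h|\le\|h\|\rho$, and

$$|Z_\tau g'|\le C(\|u_\tau\|+\tau+\rho R')\le C\rho(R+R').$$

Since $v_1/(v_1+Q_\tau)\le C/\rho^2$, we obtain

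$$|\xi_\tau|\le C\|h\|R+C\epsilon(R+R')^2,$$

where $C$ depends on neither $\tau$ nor $\epsilon$. The variable $R$ has Gaussian tails. So does $R'$, uniformly in $g'$, by (1). For small $\epsilon$, the exponential of this bound is integrable, and dominated convergence applies. □

*Proof of Theorem 5.2.* If $K=\emptyset$, then $W=B_1$ and there is nothing to prove. Let $K\ne\emptyset$.

Suppose that $Wg$ is normal and $e_g\notin\mathcal C$. The logarithm of the left side of (14) is a polynomial in $\tau$ that vanishes at zero. By Lemma A.2 it has a finite limit, so it vanishes identically. Thus $Wg\sim\mathcal N(0,\sigma_g^2)$, and the limit (13) equals one. We use this observation in all three parts.

(a) Define $\Gamma g=e_g(\cdot)$ on $L^2(F_1)$. This is a Hilbert–Schmidt operator with kernel $1(y\le x)-F_1(x)$, and $\Gamma\Gamma^*h=e_{g_h}$. By Lemma 3.2, its null space consists of the constants. The rank of $\Gamma\Gamma^*$ is therefore at least $m$, which exceeds $\dim\mathcal E$. So $\Gamma\Gamma^*$ has an eigenfunction $h\notin\mathcal E$ with eigenvalue $\alpha>0$.

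Take $g=g_h$. Then $e_g=\alpha h$ in $L^2(F_1)$, so $e_g\notin\mathcal C$. The problem defining $Q_\infty$ is posed on a cone. Differentiating along the ray through its minimizer $(u,t)$ gives

$$\langle Z_\infty,Z_\infty+e_g\rangle+\sum_{i\ge2}v_it_i^2=0,$$

that is, $\langle Z_\infty,e_g\rangle=-Q_\infty$. Hence $Z_\infty g=\langle Z_\infty,h\rangle=-Q_\infty/\alpha$, and (13) equals $\exp(-v_1/\alpha)<1$. So $Wg=\langle W,h\rangle$ is not normal, and $W$ is not Gaussian.

(b) If $e_g\notin\mathcal C$ or $-e_g\notin\mathcal C$, apply the observation to $g$ or $-g$. Otherwise $\mathcal C+\tau e_g=\mathcal C$ for all real $\tau$, so $Z_\tau=Z$ and $Q_\tau=Q$. Identity (14), whose derivation did not use $e_g\notin\mathcal C$, then shows that the law of $Wg$ is the convolution of $\mathcal N(0,\sigma_g^2)$ with the law of $v_1Zg/(v_1+Q)$. Its variance is at least $\sigma_g^2$.

(c) Here $K_\infty=\{0\}$, so $Z_\infty=\Pi e_g-e_g$ and $Q_\infty$ are nonrandom. Since $e_gg=\sigma_g^2$, the hypothesis gives $Z_\infty g\ne0$, and in particular $e_g\notin\mathcal C$. The limit (13) differs from one, so $Wg$ is not normal. □

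## References

Beran, R. (1997). Diagnosing bootstrap success, *Annals of the Institute of Statistical Mathematics*, **49**, 1–24.

Blanchard, G., Fermanian, J.-B. and Marienwald, H. (2024). Estimation of multiple mean vectors in high dimension, arXiv:2403.15038.

Charkhi, A., Claeskens, G. and Hansen, B. E. (2016). Minimum mean squared error model averaging in likelihood models, *Statistica Sinica*, **26**, 809–840.

de Chaisemartin, C. and D'Haultfœuille, X. (2020). Empirical MSE minimization to estimate a scalar parameter, arXiv:2006.14667.

Finkelstein, H. (1971). The law of the iterated logarithm for empirical distributions, *The Annals of Mathematical Statistics*, **42**, 607–615.

Geyer, C. J. (1994). On the asymptotics of constrained M-estimation, *The Annals of Statistics*, **22**, 1993–2010.

Giné, E. and Zinn, J. (1990). Bootstrapping general empirical measures, *The Annals of Probability*, **18**, 851–869.

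Green, E. J. and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators, *Journal of the American Statistical Association*, **86**, 1001–1006.

Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, **49**, 263–265.

Hu, F. (1997). The asymptotic properties of the maximum-relevance weighted likelihood estimators, *The Canadian Journal of Statistics*, **25**, 45–59.

Hu, F. and Zidek, J. V. (2002). The weighted likelihood, *The Canadian Journal of Statistics*, **30**, 347–371.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality, *The Annals of Probability*, **18**, 1269–1283.

Plante, J.-F. (2008). Nonparametric adaptive likelihood weights, *The Canadian Journal of Statistics*, **36**, 443–461.

Plante, J.-F. (2009a). Asymptotic properties of the MAMSE adaptive likelihood weights, *Journal of Statistical Planning and Inference*, **139**, 2147–2161.

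Plante, J.-F. (2009b). About an adaptively weighted Kaplan–Meier estimate, *Lifetime Data Analysis*, **15**, 295–315.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions, *The Annals of Statistics*, **22**, 2031–2050.

Rockafellar, R. T. and Wets, R. J.-B. (1998). *Variational Analysis*, Springer, Berlin.

Tang, Y., Yan, X. and Ma, Y. (2026). A rate-adaptive estimator using external data, arXiv:2612.05030.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*, Springer, New York.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate, *The Annals of Mathematical Statistics*, **20**, 595–601.

Wang, X., van Eeden, C. and Zidek, J. V. (2004). Asymptotic properties of maximum weighted likelihood estimators, *Journal of Statistical Planning and Inference*, **119**, 37–54.

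Wang, X. and Zidek, J. V. (2005). Selecting likelihood weights by cross-validation, *The Annals of Statistics*, **33**, 463–500.
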